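# Finite Semiring Provenance for Datalog with Polynomial Circuits over Ordered Facts

Claude

*Autonomous unpublished manuscript*

## Abstract

The semiring provenance of a Datalog fact is classically a sum over all its derivation trees, which is undefined in many semirings. Bourgaux, Bourhis, Peterfreund and Thomazo compared several alternatives against thirteen properties. Only the sum over non-recursive trees has all thirteen, and its circuits cannot be built in polynomial time unless P = NP.

We show that this trade-off can be avoided once a linear order on facts is fixed. We define a finite sum over derivation trees that has all thirteen properties and agrees with classical provenance on absorptive semirings. For every fixed program, one circuit, built in polynomial time, computes it over all commutative semirings. The sum contains the monomial of every non-recursive tree and, for linear programs, every such tree itself. A second semantics keeps every non-recursive tree of every program and has quasi-polynomial circuits.

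We also prove that small circuits must break the symmetry between constants. For every constant-free Boolean Datalog query not equivalent to a union of conjunctive queries, four of the properties force symmetric circuits to have at least $2^{N/3}$ gates on $N$ constants, for infinitely many $N$.

## 1 Introduction

Semiring provenance describes how the facts of a database contribute to a query answer. For positive relational algebra, the description is a polynomial that can be evaluated in any commutative semiring. For Datalog, Green, Karvounarakis, and Tannen (2007) sum over all derivation trees. Recursion can make this sum infinite, so it need not be a polynomial and need not have a value in the counting semiring $\mathbb N$.

One response is to restrict the semiring. Deutch et al. (2014) obtain polynomial circuits over absorptive semirings, and Fan, Koutris, and Roy (2025) study their depth. Abo Khamis et al. (2022) relate convergence to the stability of the semiring, and Frisk et al. (2026) show that $O((p+1)n)$ iterations suffice for $n$ derived facts over a $p$-stable commutative semiring. These results cover neither $\mathbb N$ nor the provenance polynomials $\mathbb N[X]$.

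The other response is to keep only finitely many trees. Bourgaux et al. (2022) study several ways of doing so, and state thirteen properties by which a semantics can be judged. Their two semantics based on minimal depth have polynomial circuits. However, they give the wrong Boolean provenance and cannot be maintained under deletions by setting variables to zero. Their semantics based on non-recursive trees has every property, but it counts simple paths, which is #P-hard (Arenas, Conca, and Pérez 2012). Calautti et al. (2023) find intractability for why-provenance based on these trees as well. Graph query languages face a similar choice between shortest walks and walks without repetitions (Marsault and Meyer 2026).

This raises the question whether a sum over derivation trees can have all the properties and also have small circuits. The main obstacle is the Deletion Property. Cutting trees off at a depth determined by the database gives small circuits, but a deletion changes the cutoff. It is natural instead to judge each tree on its own. The test must then reject all large trees built from few facts, keep enough large trees built from many facts, and be simple enough to carry out inside a small circuit.

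We give such a test. It uses an arbitrary fixed linear order on facts, for instance the lexicographic one. Our results are as follows, with complexity measured in the data.

- The *ranked tree semantics* satisfies all thirteen properties and has polynomial circuits for every Datalog program (Theorems 1 and 2). It agrees with classical provenance on absorptive semirings, such as the tropical semiring.
- The *spread tree semantics* has the same properties and keeps every non-recursive tree. It therefore equals the classical sum whenever there are finitely many trees. Its circuits are quasi-polynomial. For linear programs, the ranked tree semantics gives the same guarantee with polynomial circuits.
- For a constant-free Boolean query not equivalent to a union of conjunctive queries, no semantics with these properties has subexponential circuits that treat the constants symmetrically (Theorem 3). This rules out the usual evaluation algorithms as a route to such a semantics.

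The values of both semantics can depend on the chosen order when the semiring is not absorptive. We also give an order-independent semantics with all the properties and polynomial circuits (Proposition 5), but it is not a sum over trees and does not compute minimal costs. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Datalog

We follow the setting of Bourgaux et al. (2022). A *program* $\Sigma$ consists of finitely many rules, each with one head atom and a nonempty sequence of body atoms. Repeated atoms and rules count with multiplicity. A *database* $D$ is a finite set of facts, and may use head predicates. A program is *linear* if each body has at most one atom whose predicate occurs in a head. We abbreviate "union of conjunctive queries" as UCQ.

We write $F$ for the set of facts entailed by $\Sigma$ and $D$, and set $n=|F|$. A *rule instance* is a rule together with a homomorphism from its body to $F$. We display it as $\beta_1,\dots,\beta_r\to\alpha$. For fixed $\Sigma$, the set $F$ and the rule instances are computable in polynomial time.

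A *derivation tree* of $\alpha$ is a finite ordered tree whose nodes are labeled by facts, with $\alpha$ at the root. Leaves are labeled by facts of $D$. Each inner node also carries a rule instance, whose head is the label of the node and whose body lists the labels of its children. A one-node tree has depth $0$. A tree is *non-recursive* if no label repeats along a branch.

A predicate *depends on* the predicates in the bodies of its rules, and transitively on those that they depend on. A fact is *cyclic* if its predicate depends on itself, and *acyclic* otherwise.

Throughout, $<$ is a fixed linear order on all facts, decidable in polynomial time.

### 2.2 Annotated Databases and Circuits

All semirings are commutative. We write $a\sqsubseteq b$ if $a+c=b$ for some $c$. A semiring is *absorptive* if $a+ab=a$ for all $a,b$. An *annotated database* $(D,\mathbb K,\lambda)$ gives each $\beta\in D$ a nonzero value $\lambda(\beta)$ in the semiring $\mathbb K$.

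Let $X$ contain a variable $x_\beta$ for each fact $\beta$. The *monomial* $\mu(t)$ of a tree $t$ is the product of the variables of its leaves, with multiplicity. A polynomial in $\mathbb N[X]$ is evaluated on an annotated database by $x_\beta\mapsto\lambda(\beta)$.

The all-tree semantics $\mathcal P^{\mathtt{AT}}$ evaluates the sum of $\mu(t)$ over all trees of $\alpha$, and is defined on $\omega$-continuous semirings. The semantics $\mathcal P^{\mathtt{NRT}}$ uses only the non-recursive trees. The two coincide on absorptive $\omega$-continuous semirings (Bourgaux et al. 2022).

A *circuit* has inputs from $X\cup\{0,1\}$, sum gates of any fan-in, and product gates of fan-in two. It computes a polynomial in $\mathbb N[X]$, and hence the value of that polynomial in every semiring.

### 2.3 Properties of Provenance Semantics

A *provenance semantics* $\mathcal P$ assigns a value to $\Sigma$, $(D,\mathbb K,\lambda)$ and $\alpha$. The value must be zero if $\alpha$ is not entailed. It must be nonzero if $\alpha$ is entailed and $\mathbb K$ is positive, that is, sums and products of nonzero elements are nonzero. We omit arguments that are clear from context. The thirteen properties of Bourgaux et al. are as follows.

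- **Algebra Consistency.** If all rules have the same head predicate, which occurs neither in a body nor in $D$, then $\mathcal P$ is the relational provenance of the corresponding UCQ.
- **Boolean Compatibility.** On the semiring $\mathit{PosBool}(X)$ of positive Boolean functions, with $\lambda(\beta)=x_\beta$, the value of $\alpha$ is the disjunction of $\bigwedge_{\beta\in D'}x_\beta$ over the sets $D'\subseteq D$ that entail $\alpha$.
- **Commutation with Homomorphisms.** For every semiring homomorphism $h$, we have $h(\mathcal P(\lambda,\alpha))=\mathcal P(h\circ\lambda,\alpha)$.
- **Any Semiring.** $\mathcal P$ is defined on every commutative semiring.
- **Joint and Alternative Use.** Add rules $\alpha^i_1\wedge\dots\wedge\alpha^i_{n_i}\to\mathsf{goal}$ for $1\le i\le m$, where $\mathsf{goal}$ is a fresh nullary predicate. Then $\mathsf{goal}$ has the value $\sum_i\prod_j\mathcal P(\Sigma,\alpha^i_j)$. **Joint Use** is the case $m=1$, and **Alternative Use** is the case where every $n_i=1$.
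- **Self.** If $\alpha\in D$, then $\lambda(\alpha)\sqsubseteq\mathcal P(\alpha)$.
- **Parsimony.** If $\alpha\in D$ is not the head of any grounding of a rule, then $\mathcal P(\alpha)=\lambda(\alpha)$.
- **Necessary Facts.** $\mathcal P(\alpha)$ is a multiple of the product of $\lambda(\beta)$ over all $\beta\in D$ such that $D\setminus\{\beta\}$ does not entail $\alpha$.
- **Non-Usable Facts.** $\mathcal P(\alpha)$ is independent of the annotations of facts that occur in no tree of $\alpha$.
- **Insertion.** For disjoint annotated databases, $\mathcal P(D,\alpha)+\mathcal P(D',\alpha)\sqsubseteq\mathcal P(D\cup D',\alpha)$.
- **Deletion.** On a provenance semiring over $X$ with $\lambda(\beta)=x_\beta$, and for $D'\subseteq D$, the value $\mathcal P(D',\alpha)$ results from $\mathcal P(D,\alpha)$ by setting the variables of $D\setminus D'$ to zero.

## 3 Two Tree-Based Semantics

### 3.1 Filter-Based Semantics

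Both of our semantics test each tree in isolation. We borrow the term *filter* from Marsault and Meyer (2026), who use it for walks.

**Definition 1 (Filter).** A *filter* $\Phi$ is a set of trees, fixed independently of the database, that contains all one-node trees. It is *finite* if, for all $\Sigma$ and $D$, it contains finitely many derivation trees w.r.t. $\Sigma$ and $D$. It is *covering* if, for every non-recursive tree w.r.t. $\Sigma$ and $D$, it contains a tree w.r.t. $\Sigma$ and $D$ with the same root label and the same monomial.

We apply the filter only where recursion begins. A node is *exposed* if its label is cyclic and the labels of its proper ancestors are acyclic. A tree is *selected* if the subtree at each exposed node belongs to $\Phi$. The semantics $\mathcal P^\Phi$ evaluates

$$\sum_{t\text{ a selected tree of }\alpha}\mu(t).$$

An acyclic predicate cannot repeat along a branch, so this sum is finite when $\Phi$ is finite.

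### 3.2 Ranked Trees

**Dimension and spines.** We use a variant of the Strahler number. A leaf has *dimension* $0$. Consider an inner node whose children have maximum dimension $m$. Its dimension is $m+1$ if $m=0$ or if at least two children have dimension $m$. Otherwise it is $m$. The dimension of a tree is that of its root.

An inner node has at most one child of its own dimension. The inner nodes are thus partitioned into maximal downward paths of constant dimension, which we call *spines*. The last node of a spine of dimension $j\ge2$ has at least two children of dimension $j-1$, and each of them starts a spine.

A word of facts is *ranked* if a strictly larger letter occurs between any two occurrences of the same letter. Such words are the vertex rankings of a path (Iyer, Ratliff, and Vijayan 1988). Every word without repeated letters is ranked.

Requiring ranked spines will bound their length. We also have to bound the dimension polynomially, since a tree of dimension $d\geq 1$ has at least $2^{d-1}$ leaves and a circuit with $s$ gates has degree at most $2^s$. For this we compare labels on different branches.

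**Ports and pivot.** Let $t$ have dimension $d\ge1$, and put $k=\lfloor\sqrt d\rfloor$. For each binary string $u$ with $|u|\le d-k$, we define a node $\nu_u$ of dimension $d-|u|$. The node $\nu_\varepsilon$ is the root. For $|u|<d-k$, go to the last node of the spine of $\nu_u$, and let $\nu_{u0}$ and $\nu_{u1}$ be its two leftmost children of dimension $d-|u|-1$.

The nodes $\nu_u$ with $|u|=d-k$ are the *ports* of $t$. They have dimension $k$, and their subtrees are disjoint.

Let $\mathrm{top}(u)$ be the largest label of a port in the subtree at $\nu_u$. Call $u$ *crowded* if at least $k$ ports in that subtree have this label. The *pivot* of $t$ is the largest $\mathrm{top}(u)$ with $u$ crowded. If no string is crowded, $t$ has no pivot.

**Definition 2 (Ranked Tree).** A tree is *ranked* if it has a single node or satisfies the following two conditions.

- **(R1)** The labels on each spine form a ranked word.
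- **(R2)** Suppose the tree has a pivot $v$, and let $t_1,\dots,t_k$ be the subtrees at the $k$ leftmost ports labeled $v$. Then there are facts $\gamma_1<\dots<\gamma_k$ such that $\gamma_i$ labels a node of $t_i$.

The *ranked tree semantics* $\mathcal P^{\mathtt{RT}}$ is given by this filter.

**Example 1.** Take the rules $S(z)\to R(z)$ and $R(z)\wedge E(z,z')\to R(z')$. Annotate $S(a)$, $E(a,b)$, $E(b,a)$ by $s,x,y$. Each tree of $R(a)$ has one spine, and (R2) holds trivially. Writing $a$ for $R(a)$ and $b$ for $R(b)$, the spines read $a$, $aba$, $ababa$, and so on. If $R(a)<R(b)$, exactly the first two are ranked, and the provenance is $s+sxy$. Under the opposite order it is $s$. The two values agree in every absorptive semiring.

**Proposition 1.** *The filter of ranked trees is finite and covering. A ranked tree with at most $n$ distinct labels has dimension less than $(n+1)^2$. Every non-recursive tree of a linear program is ranked.*

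The idea is that either the ports have many different labels, or many of them share a label. In the second case their subtrees can be permuted without changing the monomial. If the tree is non-recursive, some permutation satisfies (R2), which again exhibits many different labels.

### 3.3 Spread Trees

For non-linear programs, the ranked filter keeps the monomial of a non-recursive tree but need not keep the tree itself. Our second filter keeps all such trees. It halves positions and letters simultaneously, in the manner of the proof of the weak pigeonhole principle by Paris, Wilkie, and Woods (1988).

We define *$j$-good* words, which have length $4^j$. Every one-letter word is $0$-good. For $j\ge1$, let $m=4^{j-1}$ and $w=w'w''$ with $|w'|=|w''|=2m$. We first require a letter $\theta$ of $w$ such that exactly $2m$ positions carry a letter at most $\theta$. There is at most one such letter. Call these positions *low* and the others *high*.

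If $w'$ has $c$ low positions, then $w''$ has $c$ high positions. We can therefore extract two words of length $m$:

- if $c\ge m$, the first $m$ low letters of $w'$ and the first $m$ high letters of $w''$;
- otherwise, the first $m$ high letters of $w'$ and the first $m$ low letters of $w''$.

The word $w$ is $j$-good if $\theta$ exists and both extracted words are $(j-1)$-good. A word of length $\ell\ge1$ is *spread* if its prefix of length $4^j$ is $j$-good, where $j=\lfloor\log_4\ell\rfloor$.

**Definition 3 (Spread Tree).** The *main word* of a tree lists the labels on the root-to-leaf branch that always moves to the leftmost child with a deepest subtree. A tree is *spread* if its main word is spread.

The *spread tree semantics* $\mathcal P^{\mathtt{ST}}$ is given by this filter.

**Proposition 2.** *Every non-recursive tree is spread. The main word of a spread tree with at most $n$ distinct labels has length less than $4n^2$. Hence this filter is finite and covering.*

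**Connections between semantics.** The new semantics relate to the known ones as follows.

**Proposition 3.** *Let $\mathcal P$ be $\mathcal P^{\mathtt{RT}}$ or $\mathcal P^{\mathtt{ST}}$.*

1. *On $\omega$-continuous semirings, $\mathcal P\sqsubseteq\mathcal P^{\mathtt{AT}}$.*
2. *On $\mathbb N[X]$, every monomial of $\mathcal P^{\mathtt{NRT}}$ occurs in $\mathcal P$.*
3. *On absorptive semirings, $\mathcal P=\mathcal P^{\mathtt{NRT}}$. On those that are also $\omega$-continuous, $\mathcal P=\mathcal P^{\mathtt{AT}}$.*
4. *Suppose that $\mathcal P=\mathcal P^{\mathtt{ST}}$ or that $\Sigma$ is linear. Then $\mathcal P^{\mathtt{NRT}}\sqsubseteq\mathcal P$, and $\mathcal P(\alpha)$ is the sum over all trees of $\alpha$ whenever there are finitely many.*

## 4 Semantics Analysis w.r.t. Properties

We verify the properties through a criterion on polynomials. Suppose that a polynomial $p(\Sigma,D,\alpha)\in\mathbb N[X]$ is given for every cyclic fact $\alpha$. Extend it to acyclic facts by

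$$p(\alpha)=[\alpha\in D]\,x_\alpha+\sum_{\beta_1,\dots,\beta_r\to\alpha}\ \prod_{i=1}^r p(\beta_i).\tag{1}$$

The sum ranges over rule instances, and $[\alpha\in D]$ is $1$ if $\alpha\in D$ and $0$ otherwise. The recursion is well founded because it only unfolds acyclic predicates.

**Proposition 4.** *Assume that the given polynomials do not change when we add rules whose head is a fresh predicate occurring in no body. Assume also that they satisfy the following conditions.*

- *(a) For $D'\subseteq D$, setting the variables of $D\setminus D'$ to zero in $p(D,\alpha)$ gives $p(D',\alpha)$.*
- *(b) The set of facts in each monomial of $p(D,\alpha)$ is the union of the leaf sets of one or more trees of $\alpha$.*
- *(c) If $\alpha$ is entailed, then $p(D,\alpha)\ne0$.*
- *(d) If $\alpha\in D$, then $x_\alpha$ is a monomial of $p(D,\alpha)$. If moreover no rule instance has head $\alpha$, then $p(D,\alpha)=x_\alpha$.*

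*Then evaluating $p$ defines a provenance semantics with all thirteen properties.*

**Theorem 1.** *For every finite covering filter $\Phi$, the semantics $\mathcal P^\Phi$ satisfies all thirteen properties. In particular, $\mathcal P^{\mathtt{RT}}$ and $\mathcal P^{\mathtt{ST}}$ do, for every linear order on facts.*

Table 1 compares the semantics. Its first three columns are due to Bourgaux et al. (2022), whose minimal depth semantics are $\mathcal P^{\mathtt{MDT}}$ and $\mathcal P^{\mathtt{HMDT}}$.

| | $\mathcal P^{\mathtt{AT}}$ | $\mathcal P^{\mathtt{NRT}}$ | $\mathcal P^{\mathtt{MDT}},\mathcal P^{\mathtt{HMDT}}$ | $\mathcal P^{\mathtt{RT}}$ | $\mathcal P^{\mathtt{ST}}$ |
|---|:-:|:-:|:-:|:-:|:-:|
| Algebra Consistency | ✓ | ✓ | ✓ | ✓ | ✓ |
| Boolean Compatibility | ✓ | ✓ | | ✓ | ✓ |
| Any Semiring, Commutation | | ✓ | ✓ | ✓ | ✓ |
| Joint and Alternative Use | ✓ | ✓ | | ✓ | ✓ |
| Self, Parsimony | ✓ | ✓ | ✓ | ✓ | ✓ |
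| Necessary, Non-Usable Facts | ✓ | ✓ | ✓ | ✓ | ✓ |
| Insertion, Deletion | ✓ | ✓ | | ✓ | ✓ |
| Time to build a circuit over $\mathbb N[X]$ | not defined | not polynomial unless P = NP | polynomial | polynomial | quasi-polynomial |

*Table 1: Properties and data complexity of the tree-based semantics. The last two use an order on facts.*

## 5 Complexity Considerations

### 5.1 Constructing the Circuits

**Theorem 2.** *Fix a Datalog program $\Sigma$ and a polynomial-time linear order on facts. Given $D$ and $\alpha$, one can construct*

1. *a circuit for $\mathcal P^{\mathtt{RT}}(\alpha)$ in time polynomial in the size of the input;*
2. *a circuit for $\mathcal P^{\mathtt{ST}}(\alpha)$ in time $s^{O(\log s)}$, where $s$ is the size of the input.*

*Each circuit is correct for every commutative semiring and every annotation.*

The first construction handles one dimension at a time, as in Newton's method for semirings (Esparza, Kiefer, and Luttenberger 2010). That method uses the Kleene star of a matrix, which a general semiring lacks. We use the Floyd–Warshall recurrence (Floyd 1962) with no star instead. It generates each ranked word exactly once. Condition (R2) is checked by attaching a constant number of facts and counters to each node.

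By Deletion, the circuit for $D$ also serves every subset of $D$: it suffices to set inputs to zero. The bounds count semiring operations. Values in $\mathbb N$ can have exponentially many digits, and for $\mathcal P^{\mathtt{RT}}$ this can happen even with linear programs.

### 5.2 The Role of the Order

Let $\Sigma$ be a constant-free program with a nullary predicate $\mathsf{goal}$, and let $\mathcal S$ be a finite input schema. Let $D_N$ contain all facts over $\mathcal S$ with constants $c_1,\dots,c_N$. Permutations of these constants act on facts, and therefore on polynomials.

Call a circuit over $D_N$ *symmetric* if its output polynomial is invariant under all these permutations and the set of polynomials computed at its gates is closed under them. This is implied by the usual requirement that every permutation extend to an automorphism of the circuit (Anderson and Dawar 2017; Dawar and Wilsenach 2020). The naive, optimized and seminaive algorithms of Bourgaux et al. give symmetric circuits on $D_N$ after any number of rounds, since a permutation only permutes the rule instances applied in each round.

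**Theorem 3.** *Let $\mathcal P$ satisfy Any Semiring, Commutation with Homomorphisms, Boolean Compatibility and Deletion. Suppose that the constant-free query $(\Sigma,\mathsf{goal})$ is not equivalent to a UCQ on databases over $\mathcal S$. Then, for infinitely many $N$, every symmetric circuit computing $\mathcal P(D_N,\mathsf{goal})$ on $\mathbb N[X]$ has at least $2^{N/3}$ gates.*

The theorem applies, for example, to graph reachability. It does not assume that $\mathcal P$ is a sum over trees. It does concern the symmetry of the circuit, and invariance of the semantics alone is not enough for such a bound.

**Proposition 5.** *There is a provenance semantics that is invariant under renaming constants, satisfies all thirteen properties, and has circuits constructible in polynomial time for each fixed program.*

This semantics multiplies together different trees of the same fact. As a result it gives wrong minimal costs, even on a database that is a single path.

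## 6 Conclusion

The thirteen properties of Bourgaux et al. do not force a provenance semantics to be intractable. With an order on facts, they are all satisfied by a finite sum over derivation trees that is correct on absorptive semirings and has polynomial circuits for every fixed program. Symmetric circuits cannot achieve this for any constant-free Boolean query beyond UCQs.

We leave two questions open. The first is whether a finite filter that keeps all non-recursive trees can have polynomial circuits for non-linear programs, where our bound is quasi-polynomial. The second is whether a finite covering filter that is invariant under renaming can have polynomial circuits. Theorem 3 excludes only symmetric ones.

# Appendices

## A Proofs for Section 3

### A.1 Ranked Trees

**Lemma 1.** *Let $f_1<\dots<f_n$ be facts, and let $L_i$ be the set of ranked words over $\{f_1,\dots,f_i\}$, including the empty word. Then $L_0=\{\varepsilon\}$, and $L_i$ is the disjoint union of $L_{i-1}$ and $L_{i-1}f_iL_{i-1}$. Words in the latter set factor uniquely. Every word in $L_i$ has length less than $2^i$.*

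*Proof.* The letter $f_i$ occurs at most once in a word of $L_i$, since no larger letter could separate two occurrences. Factors of ranked words are ranked. Conversely, if $w',w''\in L_{i-1}$, then $w'f_iw''$ is ranked, because $f_i$ separates occurrences on opposite sides. The length bound follows by induction. ∎

**Proof of Proposition 1.**

*Dimension.* Let $t$ be ranked, with dimension $d\ge1$ and at most $n$ distinct labels. We show that $k=\lfloor\sqrt d\rfloor\le n$, which gives $d<(n+1)^2$. If $t$ has a pivot, (R2) provides $k$ distinct labels.

Suppose that $t$ has no pivot, and consider $u$ with $|u|\le d-2k$. Fewer than $k$ ports below $\nu_u$ have label $\mathrm{top}(u)$. The $2^k$ extensions $u'$ of $u$ by $k$ bits have disjoint subtrees, so one of these subtrees contains no such port. For this extension, $\mathrm{top}(u')<\mathrm{top}(u)$.

Since $(k-2)k\le d-2k$, we can take this step $k-1$ times starting from $\varepsilon$. We obtain $k$ distinct labels.

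*Finiteness.* Dimension does not increase along a branch, so a branch meets at most one spine of each dimension. By Lemma 1, a ranked tree w.r.t. $\Sigma$ and $D$ has depth at most $(n+1)^2 2^n$. There are finitely many rule instances, so there are finitely many such trees.

*Covering.* Let $t$ be non-recursive with more than one node. It satisfies (R1), since no spine repeats a label. If it has no pivot, it is ranked.

Otherwise, let $t_1,\dots,t_k$ be as in (R2). Each $t_i$ has dimension $k$, hence depth at least $k$. Being non-recursive, it has more than $k$ distinct labels. Write $s_i(j)$ for its $j$-th smallest label.

We reorder these subtrees by a discrete form of the moving-knife procedure (Dubins and Spanier 1961). For $j=1,\dots,k$, let $\pi(j)$ be an index that minimizes $s_i(j)$ among the indices $i$ not chosen so far. Set $\gamma_j=s_{\pi(j)}(j)$. The index $\pi(j+1)$ was available at step $j$, so

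$$\gamma_j\le s_{\pi(j+1)}(j)<s_{\pi(j+1)}(j+1)=\gamma_{j+1}.$$

Form $t'$ by putting $t_{\pi(j)}$ in the place of $t_j$ for every $j$. All these subtrees have the same root label, so $t'$ is a derivation tree of the same fact, and $\mu(t')=\mu(t)$.

They also have the same dimension, so no node changes dimension. Each port starts a spine, so spines are only moved as a whole and (R1) is preserved. The positions and labels of the ports are unchanged, and so is the pivot. The facts $\gamma_j$ witness (R2) for $t'$.

*Linear programs.* Each inner node has at most one inner child, so every tree has dimension at most $1$. In dimension $1$ we have $k=1$, and (R2) holds trivially. Non-recursive trees satisfy (R1). ∎

### A.2 Spread Trees

**Proof of Proposition 2.** A word of length $4^j$ with distinct letters is $j$-good, by induction on $j$. Indeed, its $2m$-th smallest letter serves as $\theta$, and both extracted words have distinct letters. The main word of a non-recursive tree has distinct letters, so the tree is spread.

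A $j$-good word has at least $2^j$ distinct letters. This also follows by induction, since one extracted word has only letters at most $\theta$ and the other only letters above $\theta$. For a spread word of length $\ell$ with at most $n$ distinct letters, we get $2^j\le n$ and $\ell<4^{j+1}\le4n^2$. The length of the main word is the depth plus one, so the filter is finite. ∎

### A.3 Connections between Semantics

**Proof of Proposition 3.**

(1) The selected trees form a subset of all trees.

(2) In a non-recursive tree, the subtrees at exposed nodes are disjoint and non-recursive. Replace each by a tree of the filter with the same root label and monomial. The result is a selected tree with the original monomial.

(3) An absorptive semiring satisfies $a+a=a$. Consider any tree $t$. While a label repeats on a branch, replace the subtree at the upper occurrence by the subtree at the lower one. This ends with a non-recursive tree whose monomial divides $\mu(t)$, and hence absorbs it. By (2), both $\mathcal P$ and $\mathcal P^{\mathtt{NRT}}$ therefore evaluate to the sum of the distinct monomials of non-recursive trees. The claim about $\mathcal P^{\mathtt{AT}}$ follows from the result recalled in Section 2.2.

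(4) By Propositions 1 and 2, every non-recursive tree is selected. If some tree of $\alpha$ repeats a label on a branch, iterating the part between the two occurrences gives infinitely many trees of $\alpha$. So if there are finitely many trees, all are non-recursive and all are selected. ∎

## B Proofs for Section 4

**Proof of Proposition 4.** We first extend (a)–(d) to acyclic facts, by induction along (1).

For (b), the monomial $x_\alpha$ comes from the one-node tree. Any other monomial is a product of monomials of $p(\beta_1),\dots,p(\beta_r)$ for some rule instance. By induction, each factor comes with a nonempty family of trees of $\beta_i$. Combining one tree from each family in all possible ways gives trees of $\alpha$ whose leaf sets have the required union. In particular, $p(\alpha)=0$ if $\alpha$ is not entailed, and $p(\alpha)$ has no constant term.

For (a), apply the substitution to (1). By induction, a rule instance whose body is not entailed by $D'$ then contributes zero. The other instances contribute exactly as they do for $D'$.

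For (c), an entailed fact belongs to $D$ or is the head of a rule instance, and nonzero polynomials in $\mathbb N[X]$ have nonzero sums and products. Condition (d) can be read off (1). Finally, adding rules for a fresh predicate that occurs in no body changes none of the equations (1) for the other facts.

By (b) and (c), evaluating $p$ defines a provenance semantics. We now check the properties.

- *Any Semiring* and *Commutation with Homomorphisms* hold for the evaluation of any polynomial in $\mathbb N[X]$.
- *Algebra Consistency.* In this case all facts are acyclic, and $p(\beta)=x_\beta$ for each body fact of a rule instance. So (1) is the relational provenance.
- *Boolean Compatibility.* By (b), the facts of each monomial entail $\alpha$. By (a) and (c), each $D'\subseteq D$ that entails $\alpha$ contains the facts of some monomial. So the two Boolean functions agree.
- *Joint and Alternative Use*, with its two special cases, is (1) for the acyclic fact $\mathsf{goal}$. The polynomials of the $\alpha^i_j$ are unchanged by the new rules. A rule with a body fact that is not entailed contributes zero on both sides.
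- *Self* and *Parsimony* follow from (d).
- *Necessary Facts.* The facts of each monomial entail $\alpha$, so they include every necessary fact. The product of the corresponding variables therefore divides $p(\alpha)$.
- *Non-Usable Facts* follows from (b), and *Deletion* from (a).
- *Insertion.* By (a), $p(D,\alpha)$ and $p(D',\alpha)$ consist of the terms of $p(D\cup D',\alpha)$ over $D$ and over $D'$, respectively. No term is of both kinds, since $D\cap D'=\emptyset$ and there is no constant term. ∎

**Proof of Theorem 1.** Let $p(\alpha)$ be the sum of $\mu(t)$ over the selected trees of $\alpha$. A tree with an acyclic root label is selected exactly when the subtrees at all children of the root are selected. Hence (1) holds.

For cyclic $\alpha$, the selected trees are the trees of $\alpha$ in $\Phi$. Rules for a fresh predicate that occurs in no body affect neither these trees nor which facts are cyclic.

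The trees over $D'$ are the trees over $D$ with all leaves in $D'$, and membership in $\Phi$ does not depend on the database. This gives (a). Condition (b) is immediate. An entailed fact has a non-recursive tree, so covering gives (c). Condition (d) holds because $\Phi$ contains the one-node trees. Proposition 4 now applies. ∎

## C Proofs for Section 5

### C.1 The $\mathcal P^{\mathtt{RT}}$ Case

We enforce (R1) with a circuit construction and (R2) with a tree automaton.

A *state system* has a finite set of states, each with a fact from $F$ and a dimension. Some states with dimension $0$ and a fact in $D$ are *leaf states*. A *transition* is a tuple $(q,\rho,q_1,\dots,q_r)$ such that:

- $\rho$ is a rule instance whose head is the fact of $q$ and whose body lists the facts of $q_1,\dots,q_r$;
- the dimension of $q$ is obtained from those of $q_1,\dots,q_r$ by the rule of Section 3.2.

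The system specifies a set of transitions. A *run* is a derivation tree with a state at each node, whose fact is the label of the node. Leaves must carry leaf states, and each inner node must form one of the specified transitions with its rule instance and its children. The dimension of each state in a run is thus the dimension of its node.

**Lemma 2.** *Let $Z_q$ be the sum of the monomials of all runs that have root state $q$ and satisfy (R1). A circuit computing every $Z_q$ can be built in time polynomial in $n$ and the size of the state system.*

*Proof.* We proceed by increasing dimension. In dimension $0$, the polynomial $Z_q$ is the variable of the fact of $q$ if $q$ is a leaf state, and is $0$ otherwise.

Let $j\ge1$, and suppose that gates for all states of smaller dimension have been built. Define a matrix $A$ indexed by the states of dimension $j$ and one extra index $\star$.

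- The entry $A[q,q']$ is a sum over the transitions from $q$ in which $q'$ is the child of dimension $j$. Each contributes the product of $Z_{q_i}$ over its other children.
- The entry $A[q,\star]$ is a sum over the transitions from $q$ with no child of dimension $j$. Each contributes the product of $Z_{q_i}$ over all its children.
- Row $\star$ is zero.

A transition from $q$ has at most one child of dimension $j$, so these entries use only gates already built. For $f\in F$, let $A_f$ keep the rows of $A$ whose state has fact $f$, and be zero elsewhere.

A run from $q$ decomposes uniquely into the sequence of transitions on the spine of its root and the runs of smaller dimension attached to that spine. Consider the runs whose root spine reads $w_1\cdots w_m$ and whose other spines are ranked. By the decomposition, their monomials sum to

$$(A_{w_1}\cdots A_{w_m})[q,\star].$$

List $F$ as $f_1<\dots<f_n$, and compute

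$$W_0=I,\qquad W_i=W_{i-1}+W_{i-1}A_{f_i}W_{i-1}.$$

By Lemma 1, $W_n$ is the sum of $A_{w_1}\cdots A_{w_m}$ over all ranked words, each taken once. The empty word contributes nothing to entry $[q,\star]$. Hence $Z_q=W_n[q,\star]$.

Each dimension requires $2n$ matrix products, and there are no more dimensions to treat than states. ∎

Extend the order on $F$ by a least element $\bot$ and a greatest element $\top$. A tree without a pivot is said to have pivot $\bot$.

**Lemma 3.** *Fix $\Sigma$. Given $D$, a number $1\le d<(n+1)^2$ and $v\in F\cup\{\bot\}$, one can construct in polynomial time a state system and a set of initial states with the following property. A tree has exactly one run with an initial root state if it has dimension $d$, has pivot $v$ and satisfies (R2). Otherwise it has none.*

*Proof.* Put $k=\lfloor\sqrt d\rfloor$. Besides a fact and a dimension at most $d$, a state records the four kinds of data below. Components that do not apply to a node have a fixed dummy value.

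*Frame.* One bit says whether the node is in the *frame*. Consider a frame node of dimension $j>k$. If it has a child of dimension $j$, that child is in the frame. Otherwise its two leftmost children of dimension $j-1$ are. No other child of any node is in the frame. When the root is in the frame and has dimension $d$, the ports are exactly the frame nodes of dimension $k$.

*Pivot computation.* A frame node carries a triple $(\mathit{top},\mathit{count},\mathit{piv})$.

- At a port, $\mathit{top}$ is its label and $\mathit{count}=1$.
- At another frame node, $\mathit{top}$ is the maximum of $\mathit{top}$ over its frame children. Its $\mathit{count}$ is the sum of the counts of the frame children attaining this maximum, capped at $k$.
- At every frame node, $\mathit{piv}$ is the maximum of $\bot$, the $\mathit{piv}$ values of its frame children, and, if $\mathit{count}=k$, its own $\mathit{top}$.

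Thus $\mathit{piv}$ at the root is the pivot of the tree.

*Scan.* A frame node carries an *entry* pair and an *exit* pair, both in $\{0,\dots,k\}\times(F\cup\{\bot,\top\})$. At a frame node other than a port, these are passed from left to right. The first frame child has the entry pair of the node. The second, if there is one, has the exit pair of the first as its entry pair. The node has the exit pair of its last frame child.

A port with entry pair $(i,\gamma)$ is *tested* if its label is $v$ and $i<k$. An untested port has equal entry and exit pairs. A tested port has exit pair $(i+1,\delta)$, with $\delta$ determined as follows.

*Successor computation.* Every node in the subtree of a tested port carries that port's value $\gamma$, copied from parent to child. It also carries a value $\delta$. This is the minimum of $\top$, the $\delta$ values of its children, and its own label if that label exceeds $\gamma$. At the port, $\delta$ is therefore the least label above $\gamma$ in its subtree, or $\top$ if there is none.

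Each of these conditions concerns only a node and its children. Take as leaf states and transitions all those that obey them. A state is *initial* if it has dimension $d$, is in the frame, has entry pair $(0,\bot)$, has $\mathit{piv}=v$, and has an exit pair whose second component is not $\top$.

A state has a constant number of components, each with $O(n^2)$ possible values. Rule bodies have bounded length. So the system can be constructed in polynomial time.

Now consider a tree of dimension $d$. Put its root in the frame with entry pair $(0,\bot)$. All other data then exist and are uniquely determined: dimensions from the bottom up, the frame from the top down, the triples from the bottom up, and the scan and successor values port by port from left to right. It remains to decide whether the resulting root state is initial.

The condition $\mathit{piv}=v$ says that the pivot is $v$. If $v=\bot$, no port is tested, the exit pair is $(0,\bot)$, and (R2) is vacuous.

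Otherwise the tested ports are exactly the roots of the subtrees $t_1,\dots,t_k$ in (R2). Let $\delta_1,\dots,\delta_k$ be their $\delta$ values. Once one of them is $\top$, all later ones are. So if $\delta_k\ne\top$, they witness (R2). Conversely, if $\gamma_1<\dots<\gamma_k$ witness (R2), induction gives $\delta_i\le\gamma_i$, and so $\delta_k\ne\top$. The exit pair at the root is $(k,\delta_k)$, which proves the claim. ∎

**Proof of Theorem 2(1).** Let $\alpha$ be cyclic. For each $1\le d<(n+1)^2$ and $v\in F\cup\{\bot\}$, apply Lemma 2 to the system of Lemma 3. Sum $Z_q$ over all $d$, all $v$, and all initial states $q$ with fact $\alpha$. Then add $[\alpha\in D]x_\alpha$.

Each tree has one dimension and one pivot. By Proposition 1, the result counts every ranked tree of $\alpha$ exactly once, and it counts no other tree. Equation (1) supplies the acyclic facts with polynomially many further gates. ∎

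### C.2 The $\mathcal P^{\mathtt{ST}}$ Case

A word automaton, possibly with several initial states, is *unambiguous* if every word has at most one accepting run. We may assume $n\ge2$.

**Lemma 4.** *For $1\le\ell<4n^2$, an unambiguous automaton for the spread words of length $\ell$ over $F$ can be built with $n^{O(\log n)}$ states, in time polynomial in this bound and the input size.*

*Proof.* We construct automata $M_j$ for the $j$-good words. Two states suffice for $M_0$.

For $j\ge1$, an initial state of $M_j$ guesses $\theta$ and whether $c\ge m$. The automaton stores these guesses, the current position, the number of low letters read in each half, and whether $\theta$ has appeared. These data suffice to verify the guesses and to decide whether the current letter is extracted.

It also stores one state of $M_{j-1}$, which it runs on the extracted letters of the first half. At the midpoint it requires an accepting state of $M_{j-1}$. It then restarts $M_{j-1}$ on the extracted letters of the second half, and requires acceptance again at the end.

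At most one choice of guesses is correct, so $M_j$ is unambiguous by induction. Its number of states is at most $(n4^j)^{O(1)}$ times that of $M_{j-1}$. For $j=\lfloor\log_4\ell\rfloor=O(\log n)$, this gives $n^{O(\log n)}$ states. A counter then skips the last $\ell-4^j$ letters. ∎

**Proof of Theorem 2(2).** Let $T_i(f)$ be the sum of the monomials of the trees of $f$ with depth less than $i$. Then $T_0(f)=0$ and

$$T_{i+1}(f)=[f\in D]x_f+\sum_{\beta_1,\dots,\beta_r\to f}\ \prod_{a=1}^r T_i(\beta_a).$$

Fix $\ell$ and the automaton of Lemma 4. Let $Y_i(f,q)$ be the sum of the monomials of the trees of $f$ with depth exactly $i$, each multiplied by the number of accepting runs from state $q$ on its main word.

Then $Y_0(f,q)$ is $[f\in D]x_f$ times the number of $f$-transitions from $q$ to accepting states. For $i\ge1$, distinguish the position $b$ of the leftmost child whose subtree has depth $i-1$. This gives

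$$Y_i(f,q)=\sum_{q\xrightarrow{f}q'}\ \sum_{\beta_1,\dots,\beta_r\to f}\ \sum_{b=1}^r\Big(\prod_{a<b}T_{i-1}(\beta_a)\Big)\,Y_{i-1}(\beta_b,q')\,\Big(\prod_{a>b}T_i(\beta_a)\Big).$$

For cyclic $\alpha$, sum $Y_{\ell-1}(\alpha,q)$ over all $1\le\ell<4n^2$ and all initial states $q$ of the corresponding automaton. By unambiguity and Proposition 2, this counts exactly the spread trees of $\alpha$, once each. Equation (1) handles the acyclic facts. The circuit has size $n^{O(\log n)}$, and $n$ is polynomial in the input size. ∎

### C.3 Symmetric Circuits

**Proof of Theorem 3.** Let $p_N\in\mathbb N[X]$ be the provenance of $\mathsf{goal}$ on $D_N$.

*The degrees are unbounded.* Apply Commutation to the canonical homomorphism $\mathbb N[X]\to\mathit{PosBool}(X)$. By Boolean Compatibility, a set $B\subseteq D_N$ entails $\mathsf{goal}$ exactly when it contains the facts of some monomial of $p_N$. Each minimal such $B$ is therefore the set of facts of a monomial, and $|B|\le\deg p_N$.

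Suppose the degrees were bounded. Since $\Sigma$ is constant-free, there would be finitely many minimal databases over $\mathcal S$ that entail $\mathsf{goal}$, up to renaming. Datalog queries are preserved under homomorphisms. The query would thus be equivalent to the union of the canonical conjunctive queries of these databases, contrary to the assumption.

So $\deg p_N>\deg p_{N-1}$ for infinitely many $N$. Fix such an $N$ for which $2N/3$ is at least the maximum arity in $\mathcal S$, and consider a symmetric circuit for $p_N$.

*Essential constants.* For a nonzero polynomial $p$, let $E(p)$ be the set of constants that appear in every monomial of $p$ of maximum degree. Here a constant appears in a monomial if it appears in one of its facts. Put $E(0)=\emptyset$. For a permutation $\pi$, we have $E(\pi p)=\pi E(p)$. As coefficients are nonnegative, we also have:

- if $p$ is a nonzero sum and $q$ is a summand of maximum degree, then $E(p)\subseteq E(q)$;
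- $E(pq)\subseteq E(p)\cup E(q)$, since maximum-degree monomials of $p$ and $q$ that both avoid a constant multiply to such a monomial of $pq$.

By Deletion, $p_{N-1}$ consists of the terms of $p_N$ that avoid $c_N$. Its degree is smaller, so $c_N\in E(p_N)$. The output polynomial is invariant, so $E(p_N)$ contains all $N$ constants.

*A gate with many images.* Take the first gate, in topological order, whose polynomial $p$ has $|E(p)|>2N/3$. It is not an input, by the choice of $N$. It is not a sum, by the first inclusion. So it is a product, and by the second inclusion one of its two factors $q$ satisfies

$$N/3<|E(q)|\le2N/3.$$

Put $e=|E(q)|$. Every set of $e$ constants is $E(\pi q)$ for some permutation $\pi$, and every $\pi q$ is computed at some gate. The number of gates is thus at least

$$\binom Ne\ge2^{\min(e,N-e)}\ge2^{N/3}.\qquad∎$$

### C.4 An Order-Independent Semantics

**Proof of Proposition 5.** Let $\alpha$ be cyclic. Let $\Sigma_\alpha$ consist of the rules for the predicates on which the predicate of $\alpha$ depends. Suppose that $\Sigma_\alpha$ has $r$ predicates, maximum arity $a$ and $c$ constants. From $m$ facts over its schema it entails at most $g(m)=r(am+c+1)^a$ facts.

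For $\beta\in D$, let $u_{m,\beta}$ be the sum of $\mu(t)$ over the trees of $\alpha$ that have depth between $1$ and $g(m)$ and have a leaf labeled $\beta$. Define

$$p(\alpha)=[\alpha\in D]x_\alpha+\sum_{m=1}^{|D|}\ \sum_{\substack{B\subseteq D\\|B|=m}}\ \prod_{\beta\in B}u_{m,\beta},$$

and extend $p$ by (1). This definition is invariant under renaming constants. For cyclic $\alpha$ it depends on the program only through $\Sigma_\alpha$. We check the conditions of Proposition 4.

For (a), setting the variables outside $D'$ to zero makes $u_{m,\beta}$ vanish when $\beta\notin D'$, and turns the other $u_{m,\beta}$ into their counterparts for $D'$. Conditions (b) and (d) are immediate.

For (c), it suffices to consider an entailed $\alpha\notin D$. Take a minimal $B\subseteq D$ that entails it, and put $m=|B|$. A non-recursive tree of $\alpha$ over $B$ has leaf set exactly $B$ and depth between $1$ and $g(m)$. So the term for $B$ is nonzero.

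Each $u_{m,\beta}$ has a polynomial circuit. Use the recurrence for $T_i$ from Section C.2, with one extra bit recording whether $\beta$ labels a leaf, and omit the one-node tree at the root. The sum over $B$ is the elementary symmetric polynomial $e_m$ of the $u_{m,\beta}$. It is computed by the standard recurrence

$$e_m(z_1,\dots,z_i)=e_m(z_1,\dots,z_{i-1})+z_i\,e_{m-1}(z_1,\dots,z_{i-1}).$$

The whole construction takes polynomial time. ∎

If $\alpha$ is cyclic and has a single tree $t$, of depth greater than $g(1)$, then $p(\alpha)$ contains only powers $\mu(t)^m$ with $m\ge2$. In the tropical semiring, this semantics then returns at least twice the true cost. By Proposition 3, $\mathcal P^{\mathtt{RT}}$ and $\mathcal P^{\mathtt{ST}}$ always return the true minimal cost.
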